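\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{array}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{myDef}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Counting Proof of the Sampling Guarantee for Core-selecting Incentive Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A core-selecting mechanism pays the participants of federated learning so that no coalition gains much by leaving. With $n$ participants, this imposes $2^n$ constraints. Ji, Xu, Ge and Li proved that it suffices to enforce $O((n+\log(1/\Delta))/\delta^2)$ random constraints: with probability at least $1-\Delta$, the solution lies in the $\delta$-probable core. Their proof rests on the uniform convergence theorem of Vapnik--Chervonenkis theory. In this paper, we prove their theorem from first principles by counting the subsets of the sample that are the exact violation set of some allocation. An induction shows that there are few such subsets, while linearity of expectation shows that there would be many if the mechanism failed often. No VC-dimension, second sample, concentration inequality or optimality condition is used. The proof covers all feasible allocations at once and gives the explicit, smaller sample size $(4/\delta)((n+1)\ln(2/\delta)+\ln(1/\Delta))$.
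\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning depends on data owners who are free to walk away, alone or in groups. The core of a cooperative game describes the allocations that give no group a reason to do so. Ji, Xu, Ge and Li \cite{ji} designed an incentive mechanism that selects an allocation from a relaxed core by quadratic programming. Each constraint costs one model evaluation, so their efficient mechanism keeps only the constraints of $m$ random coalitions. Their main theorem \cite[Theorem 5]{ji} justifies this step. It says that, for $m=O((n+\log(1/\Delta))/\delta^2)$ and with confidence $1-\Delta$, the violated constraints have total probability at most $\delta$.

Stability against random coalitions was introduced by Balcan, Procaccia and Zick \cite{bpz}. The sample size above was obtained for the core by Balkanski, Syed and Vassilvitskii \cite{bsv} and for the least core by Yan and Procaccia \cite{yp}, whose method is adapted in \cite{ji}. These proofs regard an allocation as a linear classifier and quote the uniform convergence theorem for classes of bounded VC-dimension. The difficulty lies in that theorem, whose usual proof at this rate combines symmetrization, a packing bound and chaining.

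Two classical methods offer shorter routes. The first is the epsilon-net theorem \cite{hw,behw}, proved by the double sampling of Vapnik and Chervonenkis \cite{vc}. One draws a second sample, shows by a binomial tail bound that it detects a bad allocation, permutes the two samples, and takes a union bound over sign patterns. Csik\'os and Mustafa \cite{cm} give another approach to such theorems, based on Chernoff's bound.

The second is sample compression \cite{lw}, known in optimization as the scenario approach \cite{cc}. One makes the optimizer unique by a tie-breaking rule, shows by a Helly-type argument that few constraints determine it, and takes a union bound over subsamples. This controls the selected optimizer, whereas the proof in \cite{ji} controls every feasible point. For a selected optimizer, further arguments give sharper bounds than ours \cite{cg,calafiore}. Table \ref{tab} lists what each route requires.

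\begin{table*}[t]
\centering
\caption{Ingredients of the proofs of the sampling guarantee.}
\label{tab}
\begin{tabular}{llll}
\hline
Route & Points covered & Geometric part & Probabilistic part\\ \hline
Uniform convergence \cite{ji,bsv,yp} & all feasible points & VC-dimension, packing bound & symmetrization, chaining, concentration\\
Double sampling \cite{hw,behw} & all feasible points & pattern count & second sample, tail bound, permutation, union bound\\
Compression \cite{lw,cc} & one optimizer & tie-breaking, Helly-type lemma & independence, union bound, binomial estimate\\
This paper & all feasible points & pattern count & independence, linearity of expectation\\ \hline
\end{tabular}
\end{table*}

In this paper, we keep the pattern count from double sampling and replace the rest of that proof by one observation. Fix any $j$ of the sampled coalitions. If a bad allocation satisfies all the others, then with probability at least $\delta^j$ it violates exactly these $j$. We make two contributions.
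\begin{enumerate}
\item We show that the failure probability is at most $(1+\delta)^{-m}$ times the expected number of violation patterns on the sample itself (Lemma \ref{lower}). We are not aware of an earlier statement of this inequality.
\item We deduce the theorem of \cite{ji} for every game, every distribution and every feasible point, with explicit constants and without quoting any result.
\end{enumerate}

The other ingredients are known. The pattern count (Lemma \ref{upper}) is Schl\"afli's recursion for hyperplane arrangements; see \cite{cover}. Choosing a point from one part of a sample and testing it on the other is the basic step of compression \cite{lw} and of the Clarkson--Shor method \cite{cs}. Compression bounds from above the chance that the point passes all the tests, while we bound from below the chance that it fails all of them. The order of our sample size is that of the epsilon-net theorem, so the contribution is the proof and not the rate.

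Section \ref{background} describes the mechanism and the statement to be proved. Section \ref{proof} contains the whole proof, and Section \ref{conclusion} closes the paper.

\section{Background and Problem Formulation}\label{background}

\subsection{Background of the Core-selecting Mechanism}
The players are the participants $N=\{1,\dots,n\}$, $n\geq1$, and a server $0$. A characteristic function $w:2^N\to\mathbb{R}$, with $w(N)\geq0$, gives the worth of each coalition together with the server. In \cite{ji} it is computed from model accuracies, but here it is arbitrary. The VCG surplus of participant $i$ is $\pi_i^{VCG}=w(N)-w(N\setminus\{i\})$.

The mechanism draws coalitions $S_1,\dots,S_m$ independently from a distribution $\mathcal{P}$ on $2^N$. It then chooses a surplus vector $\pi=(\pi_0,\dots,\pi_n)$ and a relaxation $\epsilon$ by solving
\begin{equation}\label{qp}
\begin{aligned}
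\min\ \ &\sum_{i\in N}(\pi_i-\pi_i^{VCG}+\epsilon)^2\\
\text{s.t.}\ \ &\sum_{i\in N}\pi_i+\pi_0=w(N),\\
&\sum_{i\in S_k}\pi_i+\pi_0+\epsilon\geq w(S_k),&&k=1,\dots,m,\\
&\pi_i\geq0,&&i\in N\cup\{0\}.
\end{aligned}
\end{equation}

\subsection{Problem Formulation}
Let $X$ be the set of points $x=(\pi,\epsilon)\in\mathbb{R}^{n+2}$ that satisfy the equality in (\ref{qp}). It is an affine space of dimension $n+1$. Each coalition $S$ defines an affine function on $X$,
\begin{equation}
g_S(x)=\sum_{i\in S}\pi_i+\pi_0+\epsilon-w(S).
\end{equation}
We say that $x$ \emph{violates} $S$ if $g_S(x)<0$, and \emph{satisfies} $S$ otherwise.

\begin{myDef}[$\delta$-probable core \cite{ji,yp}]
A surplus vector $\pi$ with relaxation $\epsilon$ belongs to the $\delta$-probable core when
\begin{equation}\label{probable}
\Pr_{S\sim\mathcal{P}}\big[g_S(\pi,\epsilon)\geq0\big]\geq1-\delta.
\end{equation}
A point of $X$ for which (\ref{probable}) fails is called \emph{bad}.
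\end{myDef}

Thus a bad point violates a random coalition with probability greater than $\delta$. Being bad does not depend on the sample.

Theorem 5 of \cite{ji} asserts that, with $O((n+\log(1/\Delta))/\delta^2)$ samples, a solution of (\ref{qp}) is in the $\delta$-probable core with probability at least $1-\Delta$. This is trivial if $\delta\geq1$ or $\Delta\geq1$, so we assume $\delta,\Delta\in(0,1)$. Define the failure probability
\begin{equation}\label{failure}
p=\Pr\big[\text{some bad point satisfies all of }S_1,\dots,S_m\big].
\end{equation}
Every feasible point of (\ref{qp}) lies in $X$ and satisfies all sampled coalitions. It is therefore enough to show that $p\leq\Delta$. The sample space is finite, so no question of measurability arises.

\section{Sampling Guarantee based on Pattern Counting}\label{proof}
We bound one quantity, the number of patterns, from above and from below.

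\begin{myDef}[Pattern]
Given real functions $g_1,\dots,g_m$ on a common domain, a set $J\subseteq\{1,\dots,m\}$ is a \emph{pattern} if $J=\{k:g_k(x)<0\}$ for some point $x$ of the domain.
\end{myDef}

\begin{lemma}\label{upper}
Let $0<t\leq1$. Any $m$ affine functions on a real affine space of dimension $d$ have at most $t^{-d}(1+t)^m$ patterns.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$, for all $d\geq0$ at once. For $m=0$ there is one pattern. Let $m\geq1$. If $g_m$ is constant, deleting it leaves the number of patterns unchanged, and we are done. Otherwise $H=\{x:g_m(x)=0\}$ is an affine space of dimension $d-1$.

Each pattern of $g_1,\dots,g_{m-1}$ extends to one or two patterns of $g_1,\dots,g_m$. The points that realize it form a convex set. If there are two extensions, this set contains a point with $g_m<0$ and a point with $g_m\geq0$, so it meets $H$. The pattern is then also a pattern of $g_1,\dots,g_{m-1}$ on $H$. By induction, the total is at most
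\[
t^{-d}(1+t)^{m-1}+t^{-(d-1)}(1+t)^{m-1},
\]
which equals $t^{-d}(1+t)^m$.
\end{IEEEproof}

\begin{lemma}\label{lower}
The expected number of patterns of $g_{S_1},\dots,g_{S_m}$ on $X$ is at least $p\,(1+\delta)^m$.
\end{lemma}
\begin{IEEEproof}
Fix $J\subseteq\{1,\dots,m\}$, and reveal only the coalitions $S_k$ with $k\notin J$. With probability at least $p$, some bad point satisfies all of them, because this event contains the event in (\ref{failure}). In that case choose such a point $x$, as a function of the revealed coalitions.

Now reveal the coalitions $S_k$ with $k\in J$. They are independent of one another and of those already revealed. Since $x$ is bad, it violates all of them with conditional probability at least $\delta^{|J|}$, and then $\{k:g_{S_k}(x)<0\}=J$. Hence $J$ is a pattern with probability at least $p\,\delta^{|J|}$. Summing over $J$, the expected number of patterns is at least $p\sum_J\delta^{|J|}=p\,(1+\delta)^m$.
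\end{IEEEproof}

\begin{theorem}\label{main}
Let $\mathcal{P}$ be any distribution on $2^N$, let $\delta,\Delta\in(0,1)$, and let
\begin{equation}\label{size}
m\geq\frac{4}{\delta}\Big((n+1)\ln\frac{2}{\delta}+\ln\frac{1}{\Delta}\Big).
\end{equation}
With probability at least $1-\Delta$, every feasible point of (\ref{qp}), and hence every optimal solution, is in the $\delta$-probable core. In particular, this holds whenever
\begin{equation}\label{original}
m\geq\frac{4\,(n+1+\ln(1/\Delta))}{\delta^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lower}, and Lemma \ref{upper} with $d=n+1$ and $t=\delta/2$, give
\[
p\,(1+\delta)^m\leq(2/\delta)^{n+1}(1+\delta/2)^m.
\]
Since $\delta<1$, we have $\frac{1+\delta/2}{1+\delta}=1-\frac{\delta}{2+2\delta}\leq e^{-\delta/4}$. By (\ref{size}),
\[
p\leq(2/\delta)^{n+1}e^{-\delta m/4}\leq\Delta.
\]
Finally, (\ref{original}) implies (\ref{size}), because $\ln(2/\delta)\leq1+\ln(1/\delta)\leq1/\delta$ and $1\leq1/\delta$.
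\end{IEEEproof}

The sample size (\ref{original}) is $O((n+\log(1/\Delta))/\delta^2)$, so Theorem \ref{main} contains \cite[Theorem 5]{ji}. We add two remarks that are not needed for the proof.

First, the objective of (\ref{qp}) was never used. The guarantee still holds if the objective is changed, if constraints such as $\epsilon\geq0$ are added, or if the solver stops at a feasible point that is not optimal. It also holds however ties are broken, and ties do occur. Suppose that an optimum has $\pi_i\geq s>0$ for all $i\in N$. Subtracting $s$ from each of these $\pi_i$, adding $ns$ to $\pi_0$ and adding $s$ to $\epsilon$ preserves the objective and increases every $g_S$, so it yields another optimum.

Second, Lemma \ref{lower} does not use that the functions are affine. Consider any family of subsets of a finite probability space that has at most $\Pi(m)$ traces on any $m$ points. The same proof shows that $m$ independent samples miss some member of probability greater than $\delta$ with probability at most $\Pi(m)(1+\delta)^{-m}$. As $1+\delta\geq2^{\delta}$, this is smaller than the double sampling bound $2\,\Pi(2m)\,2^{-\delta m/2}$ of \cite{behw}.

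\section{Conclusion}\label{conclusion}
We have given a self-contained proof of the sampling guarantee for the mechanism of Ji, Xu, Ge and Li. The sampled constraints never have more than $(2/\delta)^{n+1}(1+\delta/2)^m$ patterns, while a failure probability $p$ forces at least $p(1+\delta)^m$ patterns on average. Comparing the two numbers proves the theorem for all feasible allocations and improves its dependence on $\delta$.

The proof relies on the independence of the sampled coalitions. A natural next question is whether a similar count applies when the server chooses coalitions adaptively.

\begin{thebibliography}{99}
\bibitem{ji} M. Ji, G. Xu, J. Ge, and M. Li, ``Efficient core-selecting incentive mechanism for data sharing in federated learning,'' arXiv:2309.11722, 2023.

\bibitem{bpz} M.-F. Balcan, A. D. Procaccia, and Y. Zick, ``Learning cooperative games,'' in \emph{Proc. IJCAI}, 2015; arXiv:1505.00039.

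\bibitem{bsv} E. Balkanski, U. Syed, and S. Vassilvitskii, ``Statistical cost sharing,'' in \emph{Advances in Neural Information Processing Systems}, 2017; arXiv:1703.03111.

\bibitem{yp} T. Yan and A. D. Procaccia, ``If you like Shapley then you'll love the core,'' in \emph{Proc. AAAI}, 2021.

\bibitem{hw} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, pp. 127--151, 1987.

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, no. 4, pp. 929--965, 1989.

\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol. 16, no. 2, pp. 264--280, 1971.

\bibitem{cm} M. Csik\'os and N. H. Mustafa, ``Optimal approximations made easy,'' arXiv:2008.08970, 2020.

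\bibitem{lw} N. Littlestone and M. K. Warmuth, ``Relating data compression and learnability,'' manuscript, University of California, Santa Cruz, 1986.

\bibitem{cc} G. C. Calafiore and M. C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 5, pp. 742--753, 2006.

\bibitem{cg} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol. 19, no. 3, pp. 1211--1230, 2008.

\bibitem{calafiore} G. C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol. EC-14, no. 3, pp. 326--334, 1965.

\bibitem{cs} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, pp. 387--421, 1989.
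\end{thebibliography}

\end{document}
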